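# A low-memory method with quasi-polynomial oracle complexity for non-smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods are applied to nonsmooth convex problems because they need little memory, but the known guarantees of such methods grow like a power of $1/\varepsilon$. We show that small memory does not force this growth. We work in the oracle model that counts the bits kept between function evaluations and does not count arithmetic. Let $L=\log(n/\varepsilon)$. For every fixed $\delta>0$, a randomized method minimizes any 1-Lipschitz convex function on the unit ball of $\mathbb R^n$ to accuracy $\varepsilon$, with probability at least $2/3$, using $O(n^{1+\delta}L\log(nL))$ bits and $(nL)^{O(\log L)}$ evaluations. With $O(nL\log n\log(nL))$ bits, $(nL)^{O(\log n\log L)}$ evaluations suffice. The same bounds hold when only the Moreau-Yosida regularization can be evaluated. The method recomputes a dense preconditioner from a short list of specially chosen points.

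*Keywords:* Nonsmooth convex optimization, limited memory, Moreau-Yosida regularization, oracle complexity.

*AMS Subject Classification 2010:* 90C25, 90C60, 65Y20.

## 1 Introduction

We study the problem
$$f^*=\min_{x\in\mathbb B}f(x),\tag{1}$$
where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and $f$ is convex and 1-Lipschitz on $\mathbb B$, normalized so that $|f|\le2$. A point $x\in\mathbb B$ with $f(x)\le f^*+\varepsilon$ is called an $\varepsilon$-solution.

On convex quadratics, the conjugate gradient method [10] stores a few vectors and terminates in $n$ steps of exact arithmetic, whatever the conditioning. Abdollahi and Fatemi [1] apply a conjugate gradient method to a nonsmooth function through its Moreau-Yosida regularization
$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{2}$$
Their method keeps the small memory and converges globally. This leaves a basic question. Can a method with so little memory reach high accuracy on every nonsmooth convex problem without paying a power of $1/\varepsilon$?

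Woodworth and Srebro [23] formalized this question by counting bits. The subgradient method uses $O(\varepsilon^{-2})$ oracle calls and memory nearly linear in $n$. Cutting-plane methods use $O(n\log(1/\varepsilon))$ calls [19], but their memory is quadratic in $n$. The recursive method of Blanchard, Zhang and Jaillet [5] uses $O(\frac{n^2}{p}\log\frac1\varepsilon)$ bits and $(O(\frac np\log\frac1\varepsilon))^p$ calls. Thus, to our knowledge, every bound available with $n^{2-\delta}$ stored numbers is either a power of $1/\varepsilon$ or exponential in a power of $n$.

Lower bounds show that subquadratic memory costs at least a polynomial factor in the number of calls [6, 7, 17, 18]. For the related feasibility problem with a separation oracle, Blanchard [4] proved that a power of $1/\varepsilon$ is unavoidable; see also [24]. We prove that convex minimization behaves differently.

Put $L=\log(n/\varepsilon)$. Our method has the following properties.

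- For each integer $1\le q\le\log(2n)$, it finds an $\varepsilon$-solution with probability at least $2/3$, using
$$O\big(q\,n^{1+1/q}L\log(nL)\big)\ \text{bits}\qquad\text{and}\qquad (nL)^{O(q\log(2L/\log n))}\ \text{evaluations}.\tag{3}$$
- It needs only function values. These may have errors of size $(\varepsilon/n)^{C}$, provided that the same point always receives the same answer.
- Its memory includes its random seed. As in [23], computation between evaluations is not counted.

The preconditioner is a sum of outer products of gradients, in the spirit of space dilation [22]. Storing these gradients, or the points where they were found, would take quadratic memory. Our main step shows that one point, which we call an *anchor*, can replace many of them. The anchor minimizes a randomly tilted average of translates of the function. Gradients at predetermined offsets from it reveal a fixed fraction of the directions that the preconditioner still misses. Computing an anchor requires fewer digits than the original problem, which leads to a recursion of depth $O(\log L)$.

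Section 2 recalls the model and some tools. Section 3 proves the anchor property. Section 4 gives the algorithm and the main theorem, and Section 5 compares it with earlier results.

## 2 A brief review

We write $\log$ for the binary logarithm and $C$ for absolute constants.

A method with $S$ bits has a state in $\{0,1\}^S$. The next query is a function of the state, and the next state is a function of the state and the answer. Until the last step of Section 4, these functions may also read a fixed random tape that is independent of $f$. Each subroutine call has its own part of the tape, addressed by the loop counters.

An *$\eta$-oracle* for a function is a fixed function that differs from it by at most $\eta$ on $\mathbb B$. For norms and gauges, we extend it by homogeneity.

We use four known facts.

**(F1)** For every norm $h$ there is a matrix $A$ with $h(v)^2\le v^TAv\le n\,h(v)^2$ for all $v$ (John's theorem [21]). We call $A$ a John matrix of $h$.

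**(F2)** Let a convex body $\mathcal C$ have centroid $0$ and second moment matrix $\Theta$. Then $-\mathcal C\subset n\mathcal C$ and $\Theta^{1/2}\mathbb B\subset\mathcal C\subset(n+1)\Theta^{1/2}\mathbb B$ [12, 21].

**(F3)** Let $X$ have a log-concave law $\pi$, and let $S_1,S_2,S_3$ partition $\mathbb R^n$. Then [12, 16]
$$\pi(S_3)\ge\frac{\ln 2\cdot\operatorname{dist}(S_1,S_2)}{\mathbb E\|X-\mathbb EX\|}\,\pi(S_1)\pi(S_2).$$

**(F4)** Let a lazy reversible Markov chain have conductance $\chi$, and let its initial density relative to the stationary law be at most $W$. After $k$ steps, its total variation distance from that law is at most $\sqrt W(1-\chi^2/2)^k$ [15].

The next three lemmas adapt known ideas. Modular arithmetic is used for linear algebra in small space in [14], the random walk goes back to [2, 15], and Lemma 3 is a Gaussian form of an estimate in [13].

For $M\succ0$, let $B(M)$ be the inverse of the Cholesky factor, so that $B(M)^TMB(M)=I$.

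**Lemma 1.** *Let $p\ge\log n$ and $M\succeq2^{-p}I$. Suppose that the entries of $M$ are multiples of $2^{-p}$, have size at most $2^p$, and are returned by a subroutine. With $(np)^{O(1)}$ calls and $O(np)$ additional bits, one can compute any minor of $M$ exactly, and any entry of $M^{-1}$, $B(M)$ or $B(M)^{-1}$ to accuracy $2^{-p}$.*

*Proof.* After scaling, a minor is the determinant of an integer matrix $X$ and has $O(np)$ bits. It is determined by its residues modulo the first $O(np)$ primes larger than $n$, which can be combined one at a time. Modulo one prime, repeated matrix-vector products give $\operatorname{tr}X^k$ for $k\le n$ with $O(n)$ stored residues. Newton's identities then give $\det X$. Each of the other numbers is a quotient formed from at most three minors and their square roots. □

**Lemma 2.** *Let $\mathbb B\subset\mathcal C\subset K\mathbb B$ be a convex body with gauge $\gamma$, let $0<\delta<1/2$, and put $R=nK/\delta$. From an $R^{-C}$-oracle for $\gamma$, one can estimate the centroid, or any entry of the second moment matrix, with $R^{O(1)}$ calls and $O(n\log R)$ bits. With probability at least $1-\delta$, all these estimates have error at most $\delta$.*

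*Proof.* Run the lazy Metropolis chain for $\pi\propto e^{-\gamma}$, with starting point and proposed increments uniform in $\mathbb B$. Since $\gamma$ is 1-Lipschitz, each proposal is accepted with probability at least $1/e$. Hence the transition laws from two points at distance at most $1/n$ share mass at least $1/(4e)$.

For any set, consider the points on either side whose probability of crossing is below $1/(8e)$. These two groups are at least $1/n$ apart. Since $\mathbb E\|X\|\le nK$, (F3) gives conductance at least $1/(Cn^2K)$. The initial relative density is at most $e\,n!K^n$, so (F4) gives polynomial mixing time.

If $X\sim\pi$ and $V$ is independent and uniform on $[0,1]$, then $V^{1/n}X/\gamma(X)$ is uniform in $\mathcal C$. By Chebyshev's inequality, averages over $R^{O(1)}$ independent runs give the estimates.

It remains to account for rounding. A proposal is accepted when the increase of $\gamma$ is below an independent exponential variable. With errors $\eta$ per operation, the rounded and exact chains make the same decisions for $k$ steps, except with probability $O(k^3\eta)$. They then remain within $k\eta$ of each other. Also $\Pr(\gamma(X)<a)\le a$, so the final division is stable. Taking $\eta=R^{-C}$ completes the proof. □

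**Lemma 3.** *Let $\psi$ be convex and $t$-Lipschitz on $\mathbb R^n$, and let $Y$ be Gaussian with covariance at least $\sigma^2I$. For every fixed $d$,*
$$\mathbb E\|\nabla\psi(Y+d)-\nabla\psi(Y)\|\le\sqrt n\,t\|d\|/\sigma .$$

*Proof.* By conditioning and mollification, we may assume that the covariance is $\sigma^2I$ and that $\psi$ is smooth. Convexity gives $\|\nabla^2\psi\|\le\Delta\psi$. Gaussian integration by parts gives $\mathbb E\Delta\psi(Y+\tau d)\le\sqrt n\,t/\sigma$. Integrate over $0\le\tau\le1$. □

## 3 Preliminary results

In this section $P\ge C_0n$, where $C_0$ is a sufficiently large absolute constant, and $P^{24}\le t\le2^P$. An *offset triple* $\omega=(\xi,\zeta,\zeta')$ consists of independent vectors
$$\xi\sim\mathcal N(0,t^{-2}I),\qquad \zeta,\zeta'\sim\mathcal N(0,t^{-12}I).$$
Put $\theta=1/(10t)$.

The curvature of a convex function may lie on a set that random sampling almost never meets. The first lemma shows that, if a point is sampled in proportion to curvature, a nearby point reveals that curvature in its gradient.

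**Lemma 4.** *Let $\phi$ be smooth, convex and $t$-Lipschitz, with bounded Hessian. Fix $x$ and a unit vector $v$, and put $Y=x+\xi+\zeta$ and $Y'=x+\xi+\zeta'$. If $\kappa:=\mathbb E\,\partial_{vv}\phi(Y)\ge1$, then*
$$\mathbb E\big[\partial_{vv}\phi(Y)\,\mathbf 1\{|\partial_v\phi(Y')|>\theta\}\big]\ge\kappa/3 .$$

*Proof.* Let $D$ denote differentiation with respect to $\xi$ in the direction $v$. For a bounded Lipschitz function $G$ of the triple, integration by parts gives
$$|\mathbb E\,DG|\le t(\mathbb EG^2)^{1/2}.\tag{4}$$
Put $a_\pm=(\pm\partial_v\phi-\theta)_+$. The function $\partial_v\phi-a_++a_-$ is bounded by $\theta$, so
$$\mathbb E\,Da_+(Y)-\mathbb E\,Da_-(Y)\ge\kappa-1/10.\tag{5}$$
Lemma 3, applied to $\xi$, gives
$$\mathbb E|a_+(Y)-a_+(Y')|^2\le t\cdot\sqrt n\,t^2\,\mathbb E\|\zeta-\zeta'\|\le2nt^{-3}.$$
By (4), the function $G=\min\{a_+(Y),a_+(Y')\}$ therefore satisfies $\mathbb E\,DG\ge\mathbb E\,Da_+(Y)-1/10$. Almost everywhere,
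$$DG\le\partial_{vv}\phi(Y)\mathbf 1\{a_+(Y')>0\}+\partial_{vv}\phi(Y')\mathbf 1\{a_+(Y)>0\}.$$
Since $Y$ and $Y'$ are exchangeable,
$$2\,\mathbb E\big[\partial_{vv}\phi(Y)\mathbf 1\{\partial_v\phi(Y')>\theta\}\big]\ge\mathbb E\,Da_+(Y)-1/10 .$$
Add the same inequality for $-v$ and use (5). The expectation in the lemma is at least $(\kappa-3/10)/2\ge\kappa/3$. □

We now define an anchor. Let $h$ be a norm with John matrix $A$, let $1\le r\le n$, and suppose that
$$A\preceq t^2I,\qquad\text{at most $r$ eigenvalues of $A$ exceed }1.\tag{6}$$
Put $\bar h=\max\{h,\|\cdot\|\}$, and let $\bar H$ satisfy
$$\bar h(v)^2\le v^T\bar Hv\le16n^2\bar h(v)^2\quad\text{for all }v.\tag{7}$$
Choose a set $U$ of $r$ indices such that no exchange of one index more than doubles $\det\bar H_{UU}$. List these coordinates first, and define
$$T(z,w)=(z-\bar H_{UU}^{-1}\bar H_{UU^c}w,\ w),\qquad z\in\mathbb R^r,\ w\in\mathbb R^{n-r}.$$
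Then $T^T\bar HT=\operatorname{diag}(\bar H_{UU},Z)$, where $Z$ is the Schur complement. We claim that
$$\|Z\|\le64n^4,\qquad\|T\|,\ \|T^{-1}\|\le P^2.\tag{8}$$

This is the maximal-volume argument of [8]. For $i\notin U$, let $G$ be the principal submatrix on $U\cup\{i\}$. The choice of $U$ gives $\operatorname{tr}G^{-1}\le2n/Z_{ii}$. Interlacing and $\bar H\preceq16n^2(A+I)$ give $\lambda_{\min}(G)\le32n^2$. Hence $Z_{ii}\le64n^3$. Finally, $\bar H\succeq I$ gives $\|T(0,w)\|^2\le w^TZw$, and (8) follows.

Set
$$\mu=P^8,\qquad N=P^{10},\qquad\Sigma=\operatorname{diag}(P^{-6}\bar H_{UU},\,\mu I)\succeq P^{-6}T^T\bar HT .$$
Draw $c=(c_1,c_2)\sim\mathcal N(0,\Sigma)$ and offset triples $\omega_1,\dots,\omega_N$, all independently. Put $w=c_2/\mu$ and
$$\Psi(z)=\frac1N\sum_{i=1}^Nh\big(T(z,w)+\xi_i+\zeta_i\big)+\frac\mu2\|z\|^2-c_1^Tz.\tag{9}$$
The algorithm will minimize $\Psi$. For the analysis, let $\phi$ be the convolution of $h$ with $\mathcal N(0,t^{-64}I)$, and let $z$ minimize (9) with $\phi$ in place of $h$. The *ideal anchor* and its gradients are
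$$x=T(z,w),\qquad g_i=\nabla\phi(x+\xi_i+\zeta_i').$$
Only $r$ coordinates of $x$ have to be stored, because $w$ can be read from the tape.

**Lemma 5.** *Assume (6) and (7). Let $V$ be a fixed subspace of dimension $s\ge1$ on which $v^TAv\ge P^{22}\|v\|^2$. With probability at least $1/5000-3/P$, there are $k\ge s/5000$ distinct indices $i_1,\dots,i_k$ and unit vectors $v_1,\dots,v_k\in V$ such that*
$$|g_{i_a}^Tv_a|>\theta,\qquad g_{i_b}^Tv_a=0\quad(b<a).\tag{10}$$

*Proof.* We first show that minimization makes $n$ of the offsets behave as if they were sampled in proportion to curvature. We then apply Lemma 4 to those offsets.

*(i) A change of probability law.* For $u=(z,w)$ define
$$\Phi(u)=\frac1N\sum_i\phi(Tu+\xi_i+\zeta_i)+\frac\mu2\|u\|^2,\qquad \bar\Phi(u)=\mathbb E_\omega\Phi(u),$$
$$H_i=T^T\nabla^2\phi(Tu+\xi_i+\zeta_i)T+\mu I,\qquad \mathcal H=\mathbb E_\omega H_i=\nabla^2\bar\Phi(u).$$
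Let $p$ be the density of $\mathcal N(0,\Sigma)$. Given $u$ and the triples, let $a_i\sim\mathcal N(0,H_i)$ be independent, and put $(N)_n=N(N-1)\cdots(N-n+1)$. Relative to Lebesgue measure in $u$ and the original law of the triples, consider
$$\begin{aligned}
\pi_1&=p(\nabla_z\Phi,\mu w)\,\mu^{n-r}\det\nabla^2_{zz}\Phi,\\
\pi_2&=p(\nabla\Phi)\det\nabla^2\Phi,\\
\pi_3&=p(\nabla\bar\Phi)\,\mathbb E_a\det\Big(\sum_ia_ia_i^T\Big)\Big/(N)_n .
\end{aligned}$$
By change of variables, $\pi_1$ is the actual joint density of $u$ and the triples, and $\pi_2$ is a probability density.

The Cauchy-Binet formula shows that $\pi_3$ is the density produced by the following experiment.

- Draw $c\sim\mathcal N(0,\Sigma)$ and solve $\nabla\bar\Phi(u)=c$.
- Select an ordered list of $n$ distinct indices uniformly, and relabel them $1,\dots,n$.
- Give the selected pairs $(\omega_i,a_i)$ the density
$$\frac{\det[a_1,\dots,a_n]^2}{n!\,\det\mathcal H}\tag{11}$$
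relative to their independent law. Draw the other triples independently.

Write $\|e\|_*^2=e^T\Sigma^{-1}e$. Then
$$p(y+e)\ge p(y)\big(1-\|y\|_*\|e\|_*-\|e\|_*^2/2\big).\tag{12}$$
Since $\nabla^2\Phi\succeq\mu I$, we have $\det\nabla^2\Phi\ge\mu^{n-r}\det\nabla_{zz}^2\Phi$. By (7) and (8), the arguments of $p$ in $\pi_1$ and $\pi_2$ differ by at most $P^{-2}$ in $\|\cdot\|_*$. Under $\pi_1$, the first argument has law $\mathcal N(0,\Sigma)$. Thus (12) gives $\int(\pi_1-\pi_2)_+\le1/P$.

For $X\succeq0$,
$$\mathbb E\det(X+a_ia_i^T)=\det X+\operatorname{tr}(\operatorname{adj}(X)H_i)\le\det(X+H_i).$$
Applying this to each $i$ in turn yields
$$\pi_2\ge\Big(1-\frac{n^2}N\Big)\frac{p(\nabla\Phi)}{p(\nabla\bar\Phi)}\,\pi_3 .$$
Every vector $T^T\nabla\phi(y)$ has $\|\cdot\|_*$-norm at most $P^3$. Under $\pi_3$, the $n$ selected terms contribute at most $2nP^3/N$ to $\|\nabla\Phi-\nabla\bar\Phi\|_*$. Given $u$, the other terms are independent and centered. Hence $\mathbb E\|\nabla\Phi-\nabla\bar\Phi\|_*^2\le4P^{-4}$, and (12) gives $\int(\pi_3-\pi_2)_+\le1/P$.

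The laws $\pi_1$ and $\pi_3$ are therefore within $2/P$ in total variation. From now on we work under $\pi_3$.

*(ii) The tilt forces curvature.* Let $\bar\Phi^*$ be the convex conjugate, so that $u=\nabla\bar\Phi^*(c)$. Integration by parts and convexity give
$$\mathbb E\operatorname{tr}(\Sigma\mathcal H^{-1})=\mathbb E\,c^Tu\le\mathbb E\,\bar\Phi^*(2c)+\bar\Phi(0).$$
Here $\bar\Phi(0)\le2\sqrt n$. By Jensen's inequality, (7) and (8),
$$\bar\Phi(u)\ge\frac{(z^T\bar H_{UU}z)^{1/2}}{4n}-P^2\|u\|+\frac\mu2\|u\|^2 .$$
Write $c=\Sigma^{1/2}\nu$, with $\nu$ standard Gaussian. Since $\bar H\preceq16n^2t^2I$,
$$\bar\Phi^*(2c)\le\frac1{2\mu}\Big(t\,(8nP^{-3}\|\nu\|-1)_++P^2+2\sqrt\mu\,\|\nu\|\Big)^2 .$$
The first term in the bracket vanishes for $\|\nu\|\le P^2$. As $t\le2^P$, its second moment is at most one. Consequently $\mathbb E\operatorname{tr}(\Sigma\mathcal H^{-1})\le9n\le P$.

By Markov's inequality and $\bar H\succeq A/n$, with probability at least $1-1/P$,
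$$\mathcal H\succeq P^{-2}\Sigma\succeq P^{-9}T^TAT .$$
Fix such a $u$. For $v\in V$ and $d=T^{-1}v$, we have $d^T\mathcal Hd\ge P^{13}\|v\|^2$ and $\mu\|d\|^2\le P^{12}\|v\|^2$. Therefore
$$\mathbb E_\omega\,v^T\nabla^2\phi(Tu+\xi+\zeta)v\ \ge\ \tfrac12d^T\mathcal Hd\ \ge\ \|v\|^2.\tag{13}$$

*(iii) Counting directions.* Reveal the selected pairs in order, starting with $V_0=V$. Call pair $k+1$ *useful* if $|g_{k+1}^Tv|>\theta$ for some unit $v\in V_k$. In that case put $V_{k+1}=V_k\cap g_{k+1}^\perp$; otherwise put $V_{k+1}=V_k$. Let $X_k=s-\dim V_k$. The $X_n$ useful pairs satisfy (10).

Replace $a_i$ by $\mathcal H^{-1/2}a_i$ and $H_i$ by $\mathcal H^{-1/2}H_i\mathcal H^{-1/2}$, and put $W_k=\mathcal H^{1/2}T^{-1}V_k$. Let $\Pi_k$ be the orthogonal projector onto $\{a_1,\dots,a_k\}^\perp$. The density (11) factors as
$$\prod_{k=0}^{n-1}\frac{\|\Pi_ka_{k+1}\|^2}{n-k}.$$
Each factor has conditional mean one under the independent law, so it is the conditional density of the next pair. This is the chain rule for determinantal sampling [11]. It gives $\mathbb E[\Pi_{k+1}\mid\text{past}]=(1-\frac1{n-k})\Pi_k$, and hence
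$$\mathbb E(I-\Pi_k)=\frac kn I.\tag{14}$$

The conditional probability that pair $k+1$ is useful equals $\operatorname{tr}(\Pi_kR_k)/(n-k)$, where
$$R_k=\mathbb E_\omega[H_{k+1}\mathbf 1\{\text{useful}\}]\preceq I$$
is computed under the original law of one triple. Lemma 4 and (13) give $y^TR_ky\ge1/6$ for every unit $y\in W_k$. It follows that
$$\|R_k^{1/2}\Pi_ky\|^2\ge\tfrac1{12}-\|(I-\Pi_k)y\|^2 .$$
Sum over an orthonormal basis of $W_k$. Using $W_k\subset W_0$ and (14), we obtain
$$\mathbb EX_{k+1}-\mathbb EX_k\ge\frac1n\Big(\frac{s-\mathbb EX_k}{12}-\frac{sk}n\Big).$$
If $\mathbb EX_n\le s/2$, the right side is at least $s/(48n)$ for $0\le k\le n/48$. So in all cases $\mathbb EX_n\ge s/2304$. Since $X_n\le s$, we have $\Pr(X_n\ge s/5000)\ge1/5000$. Subtracting the errors in (i) and (ii) proves the lemma. □

## 4 Global convergence

Fix $0<\varepsilon\le1/2$ and an integer $1\le q\le\log(2n)$. Let $P$ be the least power of two with $P\ge C_0nL$. Let $K^*$ be the least power of two with $K^*\ge\max\{P,(20n^2/\varepsilon)^2\}$. Define
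$$b=\lfloor n^{1/q}\rfloor+1,\qquad K_0=\min\{P^{2400q},K^*\},\qquad K_l=t_lK_{l-1},$$
where $t_l$ is the largest power of two with $t_l^{100}\le K_{l-1}$. Let $J$ be the first index with $K_J\ge K^*$. For $1\le l\le J$ we have $t_l\ge P^{24q}$ and $K_l\ge K_{l-1}^{1+1/200}$. Moreover,
$$\log K_J=O(L),\qquad\log K_J\le P,\qquad J+1=O(\log(2L/\log n)).\tag{15}$$

We use two mutually recursive procedures. The input of $\mathrm{Round}_j$ is an oracle for a norm $h$ with
$$\|v\|^2/K_j\le h(v)^2\le\|v\|^2 .$$
Its goal is a matrix $H$ with
$$h(v)^2\le v^THv\le16n^2h(v)^2\quad\text{for all }v.\tag{16}$$
No matrix is ever stored. The procedure keeps a *record* of its anchors, and each matrix entry is recomputed on demand from the record, the tape and the oracle. Recomputation always gives the same number.

**Algorithm 1.** *($\mathrm{Round}_j$, with $K=K_j$)*

- *Step 1.* Set $M=nI$ and $l=j$.
- *Step 2.* If $l=0$, go to Step 6. Otherwise set $t=t_l$ and $r=n$, and replace $M$ by $M/t^2$.
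- *Step 3.* Put $B=B(M)$, $h_B(y)=h(By)$ and $s=\lfloor r/b\rfloor+1$. Perform
$$m=(\lfloor5\cdot10^4n/s\rfloor+1)\lceil10^5\ln P\rceil$$
independent trials of the following form.
  - Call $\mathrm{Round}_{l-1}$ for $\max\{h_B,\|\cdot\|\}/t$, and let $\bar H$ be $t^2$ times its output. Find $U$ by repeated exchanges.
  - Form (9) for $h_B$. Use $\mathrm{Solve}_{l-1}$ to find $\hat z$ minimizing it over $\|z\|\le t$ to accuracy $t^{-30}$.
  - Record $U$ and the $U$-coordinates of $T(\hat z,w)$, with total error at most $t^{-15}$. Together with $w$, they define a point $\hat x$. Erase the records of the inner calls.
- *Step 4.* For each trial and each $i\le N$, let $D^+$ and $D^-$ be the vectors of forward and backward coordinate difference quotients of $h$ at $B(\hat x+\xi_i+\zeta_i')$. Use step $K^{-7}$ and values accurate to $K^{-14}$. Put $\hat g=D^+$ if $\|D^+-D^-\|\le K^{-3}$, and $\hat g=0$ otherwise. Replace $M$ by
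$$P^{22}\Big(M+t^6\sum\hat g\hat g^T\Big).\tag{17}$$
- *Step 5.* Replace $r$ by $\lfloor r/b\rfloor$. If $r>0$, go to Step 3. Otherwise decrease $l$ by one and go to Step 2.
- *Step 6.* Put $B=B(M)$. Let $\hat\Theta$ be the estimate from Lemma 2, with $\delta=P^{-4}$, of the second moment matrix of $\{y:h(By)\le1\}$. Output $3B^{-T}\hat\Theta^{-1}B^{-1}$, rounded symmetrically with error at most $1/(2K)$ in operator norm.

A trial is dropped if one of its standard Gaussian vectors has norm above $P$, if $\|\hat x\|>t^2$, or if an inner computation would exceed the resource bounds proved below. We call one execution of Steps 3 and 4 a *layer*.

The procedure $\mathrm{Solve}_j$ is a method of centers with sampled centroids, related to [3]. Its input is a function as in (1) and an accuracy $\varepsilon'\le1/2$ with $(20n^2/\varepsilon')^2\le K_j$. Write $\mathcal K_\alpha=\{x\in\mathbb B:f(x)\le\alpha\}$, and let $\tilde f$ be the oracle.

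**Algorithm 2.** *($\mathrm{Solve}_j$)*

- *Step 1.* Set $z=0$ and $\alpha=2$.
- *Step 2.* If $\alpha-\tilde f(z)\le\varepsilon'/(4n)$, return $z$.
- *Step 3.* Apply $\mathrm{Round}_j$, after scaling, to the norm whose unit ball is $\mathcal S=(\mathcal K_\alpha-z)\cap(z-\mathcal K_\alpha)$.
- *Step 4.* Put $\alpha'=(\alpha+\tilde f(z))/2$, rounded to working precision. In the coordinates supplied by Step 3, estimate the centroid $z'$ of $\mathcal K_{\alpha'}$ by Lemma 2, with $\delta=P^{-4}$.
- *Step 5.* Erase the record, replace $(z,\alpha)$ by $(z',\alpha')$, and go to Step 2.

Let $e_0$ be an absolute constant, to be fixed below. We call $\mathrm{Round}_j$ *valid* if, given a $K_j^{-e_0}$-oracle, it achieves (16) with probability at least $1-P^{-3}$, and the entries of $H$ have $O(\log K_j)$ binary digits. Let $Q_j\ge1$ bound the oracle calls needed to build the record or to compute one entry. Let $S_j$ bound the memory for either task, including the record but excluding the workspace of the oracle.

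**Lemma 6.** *Suppose that $j\le J$ and that $\mathrm{Round}_j$ is valid. Given a $K_j^{-e_0-C}$-oracle, $\mathrm{Solve}_j$ returns an $\varepsilon'$-solution with probability at least $1-1/P$. It uses $P^{O(1)}Q_j$ calls and $S_j+O(n\log K_j)$ bits.*

*Proof.* We maintain
$$-(\mathcal K_\alpha-z)\subset2n(\mathcal K_\alpha-z),\tag{18}$$
which holds initially. Put $\Delta=\alpha-f^*$. Applying (18) to a minimizer and using convexity gives $\alpha-f(z)\ge\Delta/(3n)$. Thus termination in Step 2 implies $f(z)-f^*\le\Delta\le\varepsilon'$.

Otherwise $\Delta\ge\alpha-f(z)\ge\varepsilon'/(5n)$. Contracting $\mathbb B$ toward a minimizer shows that $\mathcal K_\alpha$ contains a ball of radius $\varepsilon'/(10n)$. By (18) and symmetry,
$$\frac{\varepsilon'}{20n^2}\mathbb B\subset\mathcal S\subset\mathbb B,$$
so $\mathrm{Round}_j$ applies.

At $z$, the constraints $\|x\|\le1$, $f(x)\le\alpha$ and $f(x)\le\alpha'$ all have slack at least $1/K_j$. By convexity, a membership test with errors $\eta$ can be wrong only where the corresponding gauge is within $O(K_j\eta)$ of one. Bisection therefore evaluates the required gauges with error $K_j^C\eta$.

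Convexity also gives $\frac13\mathcal S\subset\mathcal K_{\alpha'}-z\subset2n\mathcal S$. In the new coordinates, this body lies between $\frac13\mathbb B$ and $8n^2\mathbb B$. Step 4 thus costs $P^{O(1)}Q_j$ calls, by Lemmas 1 and 2.

Let $\mathcal C$ be this body translated to have centroid zero. By (F2), $\mathcal C\cap(-\mathcal C)\supset\frac1{3n}\mathbb B$. The centroid error $e$ is below $1/(9n)$, so $\frac23\mathcal C\subset\mathcal C-e\subset\frac43\mathcal C$. Together with (F2), this restores (18).

Each iteration multiplies $\Delta$ by at most $1-1/(9n)$. There are therefore at most $P^2/2$ iterations, and each fails with probability at most $2P^{-3}$. □

**Lemma 7.** *For a suitable absolute constant $e_0$, the procedure $\mathrm{Round}_j$ is valid for every $j\le J$.*

*Proof.* We use induction on $j$. Let $A$ be a John matrix of $h$. We show that, with high probability, each visit to Step 2 begins with
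$$A\preceq M\preceq nK_lA,\tag{19}$$
and each layer begins with
$$A\preceq t^2M,\qquad\text{at most $r$ eigenvalues of $M^{-1}A$ exceed }1.\tag{20}$$
Both conditions hold at their first occurrence. In the coordinates given by $B$, condition (20) is (6).

*(i) Upper bounds.* We always have $M\succeq K^{-2}I$, so $\|B\|\le K$. By convexity, every nonzero $\hat g$ is within $K^{-2}$ of every subgradient at its point. In the coordinates given by $B$, the error is at most $1/K$. Every subgradient $g$ of $h$ satisfies $gg^T\preceq A$. Since $mN\le t/2$,
$$M+t^6\sum\hat g\hat g^T\preceq2M+t^7A.\tag{21}$$
As $b^q>n$, there are at most $q$ layers for each $l$. Throughout them,
$$M\preceq(2P^{22})^q\big(nK_l/t^2+qt^7\big)A\preceq nK_{l-1}A,$$
because $t\ge P^{24q}$. This proves the upper bound in (19). It also gives $\|M\|\le K^2$ in every layer. The entries of $M$ are exact binary fractions with $O(\log K)$ digits.

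*(ii) The inner calls are admissible.* Assume (20). The norm passed to $\mathrm{Round}_{l-1}$ is admissible because $t^2\le K_{l-1}$. When (7) holds, $O(n\log t)$ exchanges find $U$.

Suppose also that the Gaussian vectors of the trial have norm at most $P$. Then $\|c_1\|\le t$, and the ideal minimizer satisfies $\|z\|\le t$. The function $y\mapsto t^{-3}\Psi(ty_U)$ is of the form (1). The required accuracy $t^{-33}$ is admissible because $(20n^2t^{33})^2\le K_{l-1}$.

By Lemma 1, the functions passed to the inner calls have fixed oracles with error $K^{C-e_0}$. Since $K_{l-1}\le K^{200/201}$, one sufficiently large $e_0$ makes this error at most $K_{l-1}^{-e_0-C}$ at all levels. The same choice supplies the accuracy needed in Steps 4 and 6.

*(iii) The computed gradients are accurate.* Work in the coordinates given by $B$. If both inner calls succeed, then $0\le\phi-h_B\le\sqrt n\,t^{-31}$ and strong convexity give $\|\hat x-x\|\le2t^{-15}$. Neither point depends on $\zeta_i'$. Lemma 3 therefore yields
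$$\mathbb E_{\zeta_i'}\|\nabla h_B(\hat x+\xi_i+\zeta_i')-g_i\|\le t^{-7}.$$
In the original coordinates, $B\zeta_i'$ has covariance at least $K^{-4}I$. Lemma 3 gives $\mathbb E\|D^+-D^-\|\le K^{-4}$, so the test in Step 4 fails with probability at most $1/K$.

Consequently, except with probability $O(1/P)$, the trial is not dropped and all its $N$ computed gradients are within $t^{-5}$ of the ideal ones.

*(iv) Each layer reduces $r$.* Continue in the coordinates given by $B$. Let $M'$ be $I$ plus the terms $t^6\hat g\hat g^T$ from the preceding trials of the layer.

Suppose that at least $s$ eigenvalues of $M'^{-1}A$ exceed $P^{22}$. There is then an $s$-dimensional subspace $V$ on which
$$P^{22}\|v\|^2\le P^{22}v^TM'v\le v^TAv\le t^2\|v\|^2 .$$
By Lemma 5 and (iii), with conditional probability at least $10^{-4}$ the next trial satisfies (10) and has accurate gradients.

Add the computed gradients with indices $i_1,\dots,i_k$ first, in that order. Just before the $a$th addition, the current matrix $M''$ satisfies $v_a^TM''v_a\le t^2+nt^{-4}\le2t^2$. That addition multiplies the determinant by
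$$1+t^6\hat g^TM''^{-1}\hat g\ \ge\ \frac{t^6(\theta-t^{-5})^2}{2t^2}\ \ge\ t .$$
The trial therefore multiplies $\det M'$ by at least $t^{s/5000}$.

By (21), $1\le\det M'\le t^{10n}$. Hence there can be at most $5\cdot10^4n/s$ such trials. Split the $m$ trials into blocks of length $\lceil10^5\ln P\rceil$. As long as $s$ large eigenvalues remain, a block contains no such trial with probability at most $P^{-10}$. So, except with probability $P^{-9}$, fewer than $s$ large eigenvalues remain at the end of the layer.

The factor $P^{22}$ in (17) now gives (20) with $r$ replaced by $s-1=\lfloor r/b\rfloor$. When $r$ reaches zero, we have $A\preceq M$. This completes the induction for (19).

*(v) The output.* At Step 6, the sampled body lies between $\mathbb B$ and $n\sqrt{K_0}\,\mathbb B$. By (F2) and Lemma 2, $\Theta/2\preceq\hat\Theta\preceq2\Theta$, except with probability $P^{-4}$. Also by (F2),
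$$h(By)^2\le y^T\Theta^{-1}y\le(n+1)^2h(By)^2 .$$
This gives (16), rounding included. There are at most $P^2$ layers, so the total failure probability is at most $P^{-3}$. For $j=0$, only this last part is needed. □

**Lemma 8.** *For $j\le J$,*
$$Q_j\le P^{O(q(j+1))},\qquad S_j=O(qbn\log P\log K_j).$$

*Proof.* By (17) and Lemma 1, an entry of the matrix after a layer costs $P^{O(1)}$ oracle calls and $P^{O(1)}$ entries of the preceding matrix. While the index is $l$, at most $q(j-l+1)$ layers exist. The trials at that index make $P^{O(1)}Q_{l-1}$ evaluations of $h_B$, by Lemma 6. Step 6 makes $P^{O(q)}$ evaluations through at most $qj$ layers. Thus, for some $\Lambda=P^{O(q)}$,
$$Q_j\le\Lambda^{j+1}+\sum_{l=1}^j\Lambda^{j-l+1}Q_{l-1}.$$
Induction gives $Q_j\le(2\Lambda)^{j+1}$.

An anchor occupies $O(r\log t_l)$ bits, and $mr=O(bn\log P)$. Since $\sum_l\log t_l\le\log K_j$, the whole record occupies $O(qbn\log P\log K_j)$ bits.

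Recomputation needs $O(n\log K_j)$ bits for each of at most $qj$ nested layers, and the same amount for Step 6. Here $j=O(\log P)$. Only one inner call is kept at a time. Therefore $S_0=O(n\log K_0)$ and
$$S_j\le\max_{l<j}S_l+O(qbn\log P\log K_j).$$
The numbers $\log K_j$ grow geometrically, which proves the memory bound. □

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$, and let $1\le q\le\log(2n)$ be an integer. There is a randomized method that, for every problem (1) and every $(\varepsilon/n)^C$-oracle for its values, returns an $\varepsilon$-solution with probability at least $2/3$. It makes at most*
$$(nL)^{Cq\log(2L/\log n)}$$
*oracle calls. Between calls it keeps at most $Cq\,n^{1+1/q}L\log(nL)$ bits, including its random seed.*

*Proof.* Use the construction with accuracy $\varepsilon/2$. Run $\mathrm{Solve}_J$, stopping it if it would exceed its resource bounds. By (15) and Lemmas 6–8, it has the stated costs and succeeds with probability at least $0.9$ over the tape.

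We remove the tape by Newman's argument [20]. Round the queries and the output to a grid in $\mathbb B$ of mesh $(\varepsilon/n)^C$, and round the answers to $O(L)$ digits. The method then sees only a table with $2^{O(nL)}$ entries, and there are at most $2^{2^{O(nL)}}$ such tables.

Call a tape good for a table if the tabulated value of the output is within $3\varepsilon/4$ of the smallest entry. For a table arising from (1), a random tape is good with probability at least $0.9$, and a good tape yields an $\varepsilon$-solution.

By Hoeffding's inequality and a union bound, there is a fixed list of $2^{O(nL)}$ tapes of which at least two thirds are good for every such table. The method chooses one of them at random and stores its index in $O(nL)$ bits. □

The list of tapes in the last step is not explicit. Algorithms 1 and 2 themselves are explicit, given a read-only random tape.

## 5 Consequences and comparisons

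We first return to the setting of [1]. Let $p(x)$ be the minimizer in (2).

**Corollary 1.** *Let $f$ be a closed proper convex function on $\mathbb R^n$, with minimum value $f^*$ attained within a known distance $R$ of $x_0$. Suppose that its Moreau-Yosida regularization $F$ can be evaluated for one known $\lambda>0$. Within the bounds of Theorem 1, and with probability at least $2/3$, one can find $x$ such that*
$$f(p(x))-f^*\le\frac{2\varepsilon R^2}{\lambda},\qquad\|\nabla F(x)\|\le\frac{2\sqrt\varepsilon\,R}{\lambda}.$$

*Proof.* The function $F$ has the same minimum and minimizers as $f$, and its gradient is $1/\lambda$-Lipschitz. Hence
$$y\mapsto\frac{\lambda}{2R^2}\big(F(x_0+Ry)-F(x_0)\big)$$
is of the form (1). Its values lie in $[-1,1]$, so the subtracted constant need only be stored modulo 4. Apply Theorem 1, and use $f(p(x))\le F(x)$ and $\|\nabla F(x)\|^2\le2(F(x)-f^*)/\lambda$. □

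The accelerated proximal point method [9] guarantees this accuracy after $O(\varepsilon^{-1/2})$ evaluations. Table 1 collects the bounds for (1).

**Table 1.** Memory and oracle calls for (1). The notation $\tilde O$ hides powers of $L$.

| Method | Bits | Oracle calls |
|---|---|---|
| Subgradient method [19] | $\tilde O(n)$ | $O(\varepsilon^{-2})$ |
| Cutting planes [19, 23] | $\tilde O(n^2)$ | $O(nL)$ |
| Recursive cutting planes [5] | $\tilde O(n^2/p)$ | $(O(nL/p))^p$ |
| Theorem 1, $q$ fixed | $\tilde O(n^{1+1/q})$ | $(nL)^{O(\log L)}$ |
| Theorem 1, $q=\lceil\log n\rceil$ | $\tilde O(n)$ | $(nL)^{O(\log n\log L)}$ |

For $\varepsilon=n^{-a}$ with fixed $a\ge1$ and $q$, Theorem 1 gives $n^{O(q\log(a+1))}$ calls. The subgradient bound is $n^{2a}$ and the accelerated proximal bound is $n^{a/2}$, so both are improved once $a$ is large. For $\varepsilon=2^{-n^a}$ with fixed $a>0$, our bound is quasi-polynomial in $n$ even with $\tilde O(n)$ bits. The earlier bounds at that memory are exponential in a power of $n$.

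The theorem also separates minimization from feasibility. For $\varepsilon\ge e^{-n^{o(1)}}$ and $0\le\delta\le1/4$, Blanchard [4] proves that a randomized method with a separation oracle needs either $n^{1+\delta}$ bits or
$$n^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$$
calls. Take $\delta=1/8$ and $\varepsilon=2^{-\log^2n}$. Feasibility then needs $\varepsilon^{-1+o(1)}$ calls, whereas Theorem 1 with $q=10$ uses less memory and $\varepsilon^{-o(1)}$ calls. That lower bound therefore cannot extend to convex minimization.

## 6 Conclusion

We have shown that a randomized method with memory nearly linear in the dimension solves every Lipschitz convex problem on a ball with a number of evaluations that is quasi-polynomial in $n$ and $\log(1/\varepsilon)$. The method relies on recovering many useful gradients from the neighborhood of one stored point.

The result concerns oracle complexity. The constants are large, the method is not a conjugate gradient recurrence, and we make no claim about practical speed. We do not know whether a polynomial number of evaluations is possible with the same memory, or whether randomization can be removed.

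## References

[1] F. Abdollahi, M. Fatemi, *An efficient conjugate gradient method with strong convergence properties for non-smooth optimization*, J. Math. Model. **9** (2021) 375–390.

[2] D. Applegate, R. Kannan, *Sampling and integration of near log-concave functions*, STOC, 1991.

[3] D. Bertsimas, S. Vempala, *Solving convex programs by random walks*, J. ACM **51** (2004) 540–556.

[4] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, FOCS, 2024.

[5] M. Blanchard, J. Zhang, P. Jaillet, *Memory-constrained algorithms for convex optimization*, NeurIPS, 2023.

[6] M. Blanchard, J. Zhang, P. Jaillet, *Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal*, COLT, 2023.

[7] X. Chen, B. Peng, *Memory-query tradeoffs for randomized convex optimization*, FOCS, 2023.

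[8] S.A. Goreinov, E.E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001) 47–51.

[9] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992) 649–664.

[10] M.R. Hestenes, E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards **49** (1952) 409–436.

[11] J.B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Determinantal processes and independence*, Probab. Surv. **3** (2006) 206–229.

[12] R. Kannan, L. Lovász, M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom. **13** (1995) 541–559.

[13] Y.T. Lee, A. Sidford, S. Vempala, *Efficient convex optimization with membership oracles*, COLT, 2018.

[14] Y. Liu, H.-A. Nguyen, J. Yang, *Numerical linear algebra in linear space*, preprint, 2025.

[15] L. Lovász, M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures Algorithms **4** (1993) 359–412.

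[16] L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007) 307–358.

[17] A. Marsden, V. Sharan, A. Sidford, G. Valiant, *Efficient convex optimization requires superlinear memory*, COLT, 2022.

[18] M. Menart, A. Nikolov, O. Shamir, *Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory*, arXiv:2607.24827, 2026.

[19] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] I. Newman, *Private vs. common random bits in communication complexity*, Inform. Process. Lett. **39** (1991) 67–71.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[22] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[23] B. Woodworth, N. Srebro, *Open problem: the oracle complexity of convex optimization with limited memory*, COLT, 2019.

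[24] J. Yu, M. Blanchard, *Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems*, arXiv:2611.29320, 2026.
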